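\documentclass[11pt,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{A Lavrentiev Gap for Physics-informed Neural Networks on Uniformly Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Lavrentiev Gap for PINNs}
\institute{}
\maketitle

\begin{abstract}
We ask whether the loss of Physics-informed Neural Networks (PINNs) can be made small near the viscosity solution of a uniformly elliptic equation $F(D^2u)=0$. For every $p>1$ we construct, in high dimension, a smooth equation of this type and an open set of boundary data for which the $L^p$ residual tends to infinity along every sequence of $C^2$ functions converging to the solution. Hence minimizers of the standard expected loss need not converge to the solution, whatever the architecture. The range of $p$ is sharp: every viscosity solution of every such equation is a uniform limit of networks whose residuals tend to zero in $L^1$.
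\end{abstract}

\section{Introduction}

Fully nonlinear elliptic equations describe the values of stochastic control problems and games. They are often posed in dimensions where meshes are out of reach, which makes PINNs \cite{RPK} attractive. For the problem
\begin{equation}\label{PDE}
F(D^2u)=0\ \text{ in }U,\qquad u=g\ \text{ on }\partial U,
\end{equation}
a PINN looks for a network $h$ that minimizes a sampled version of
\begin{equation}\label{loss}
\Loss_p(h)=\int_U|F(D^2h)|^p+\int_{\partial U}|h-g|^p ,
\end{equation}
usually with $p=2$.

Shin, Darbon and Karniadakis \cite{SDK} proved convergence of regularized PINNs for linear equations. Arakelyan and Barkhudaryan \cite{AB} extended this to viscosity solutions of fully nonlinear equations with a comparison principle. Their Assumption~3 postulates networks that fit the samples with bounded H\"older seminorms, and so it presupposes smooth functions of arbitrarily small loss. For convex uniformly elliptic $F$, smooth functions of small loss exist by the Evans--Krylov theorem. For nonconvex $F$ the solution need not be $C^2$, and it is then unclear whether the loss recognizes the solution at all.

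The known failures of PINNs do not decide this. A small $L^2$ loss need not force a small error \cite{WLHW}, which is the converse implication. Residual minimization can miss the solution of a divergence form equation with discontinuous coefficients \cite{LZ}, or of a conservation law with a shock \cite{ETO}. Singular solutions of \eqref{PDE} were found by Nadirashvili and Vl\u{a}du\c{t} \cite{NV1,NV2}; see \cite{Chu,Kim} for recent progress. Their homogeneous examples lie in $W^{2,d}$, where $d$ is the dimension, so mollifying them gives functions of small loss.

We settle the question for every exponent. For each $p>1$, Theorem~\ref{thm:main} provides a smooth uniformly elliptic $F$, an open set of data $g$, and $c,\nu>0$ such that
\[
\|F(D^2h)\|_{L^p(U)}\ \ge\ c\,\|h-u\|_{L^1(U)}^{-\nu}
\]
for all $h\in C^2(\overline U)$ close to $u$ in $L^1$. Thus a good approximation of the solution is forced to have a large loss. Theorem~\ref{thm:L1} shows that for $p=1$ there is never a gap.

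The equation is built so that its solution reproduces one cubic profile in many small cells, with a much larger Hessian each time. The profile must persist for \emph{every} nearby function of small residual, and two ingredients ensure this. The first is a linear operator that damps, faster than a prescribed power of the scale, every perturbation that could destroy the profile (Lemma~\ref{lem:filter}). The second is a stability theorem for residuals that are small only in $L^p$ (Proposition~\ref{prop:stab}). It has to be built into $F$, since the Aleksandrov--Bakelman--Pucci estimate fails for $p\le d/2$; see \cite{CTW} for the sharp range.

Several ideas come from earlier work. Prescribing $F$ on a set of mutually incomparable Hessians, and the quaternionic cubic, are from \cite{NV1}. Le, Sun and Tran \cite{LST} amplify Hessians cyclically on a fixed fraction of the volume, for linear equations with measurable coefficients. Our damping is in the spirit of counterexamples to unique continuation \cite{Plis}, and we iterate it by improvement of flatness as in \cite{Savin}. The last step for $p=1$ adapts Caffarelli's $W^{2,p}$ argument, as in \cite{PT}.

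\section{Setting of the Problem and Notations}

Let $B_r\subset\R^d$ be the ball of radius $r$ about the origin and let $U=B_1$. We write $S^d$ for the symmetric matrices, $|M|$ for the operator norm and $a:M=\tr(aM)$. Matrices are restricted to subspaces as quadratic forms. A form is \emph{indefinite} if it takes both signs.

\subsection{Uniformly Elliptic Equations and Viscosity Solutions}

An operator $F:S^d\to\R$ is \emph{uniformly elliptic} if for some $0<\lambda_0\le\lambda_1$
\[
\lambda_0\tr N\le F(M+N)-F(M)\le\lambda_1\tr N\qquad\text{whenever }N\ge0 .
\]
This is the sign convention opposite to that of \cite{AB}. The associated Pucci operators are $\mathcal M^\pm$. We use freely the basic theory in \cite{CC,CIL}: comparison and solvability in balls, stability under half-relaxed limits, the local maximum principle, the weak Harnack inequality, and the interior H\"older and $W^{2,\varepsilon}$ estimates. We also need three specific results.

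\begin{itemize}
\item[(A)] \emph{Small solutions} \cite{Savin}. Let $F(x,M)$ be continuous and nondecreasing in $M$. Suppose that $F(x,M)=a:M$ for $|M|\le1$, where $a$ is constant and $I/2\le a\le2I$. There is $c(d)>0$ such that every viscosity solution in $B_1$ with $|v|\le c(d)$ is $C^2$ in $B_{1/2}$, with $|D^2v|\le1$ there.

\item[(B)] \emph{Partial balayage} \cite{GS,PSU}. For a constant matrix $a>0$ and $0\le f\in C_c^\infty(\R^d)$, the obstacle problem $\min\{\beta,\,1-f-a:D^2\beta\}=0$ has a compactly supported solution $\beta\in C^{1,1}(\R^d)$. Integrating the equation gives $|\{\beta>0\}|\le\int f$.

\item[(C)] \emph{The Alt--Caffarelli--Friedman formula} \cite{ACF}, \cite[Ch.~2]{PSU}. Let $R_\pm\ge0$ be continuous and subharmonic in $\R^n$, with $R_+R_-=0$ and $R_\pm(0)=0$. Then
$J(r)=r^{-4}\prod_\pm\int_{B_r}|\nabla R_\pm|^2|x|^{2-n}$
is nondecreasing. If $J$ is a positive constant, then $R_\pm$ are positive multiples of the positive and negative parts of one nonzero linear function.
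\end{itemize}

\subsection{Neural Networks}

Networks with a $C^2$ activation belong to $C^2(\overline U)$, so our lower bounds apply to all of them. Conversely, $\tanh$ networks with one hidden layer are dense in $C^2(\overline U)$ \cite{Pinkus}. For upper bounds it is therefore enough to find smooth functions.

\section{Construction of the Equation}

By H\"older's inequality it suffices to treat $1<p\le2$. Fix integers $G\ge5$ and $n$ with
\begin{equation}\label{exponents}
n\big(p(1-2/G)-1\big)>24d+p,\qquad d=36G^2 .
\end{equation}
For $p=2$ we may take $G=5$.

\subsection{A Cubic Profile}

Let $m=9G$ and write $\R^d=E_0\oplus\dots\oplus E_{G-1}$, where each $E_i$ is a copy of $\mathbb H^m$, $\mathbb H=\R^4$ denotes the quaternions, and indices are taken modulo $G$. Let $\pi$ be the cyclic shift, so that $\pi E_i=E_{i+1}$. We write $z=(y,w)\in E_0\oplus E_0^\perp$ with $y=(y_1,\dots,y_m)$, and $[M]$ for the restriction of $M$ to $E_0$.

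Split $\{1,\dots,m\}$ into consecutive triples, and call a pair of indices \emph{free} if it is not contained in a triple. There are $m(m-3)/2>\dim E_0^\perp$ free pairs. Give each coordinate $w_e$ its own free pair $\{\alpha_e,\beta_e\}$, in such a way that the pairs belonging to $E_1$ form a connected graph on $\{1,\dots,m\}$. With one further free pair $\{\alpha_0,\beta_0\}$, put
\[
P(z)=\sum_{j=1}^{m/3}\operatorname{Re}(y_{3j-2}\,y_{3j-1}\,y_{3j})+\sum_e w_e\;y_{\alpha_e}\!\cdot y_{\beta_e},
\qquad q(z)=y_{\alpha_0}\!\cdot y_{\beta_0}.
\]
Both polynomials are harmonic in $y$ and affine in $w$. Let $Z=D^2q$, also viewed as a form on $E_0$, and let $Q(z)=[D^2P(z)]$.

If $(t,z)\ne0$, then $tZ+Q(z)$ has vanishing diagonal $4\times4$ blocks and an invertible off-diagonal block. It therefore has an $8\times8$ principal submatrix of signature $(4,4)$. By compactness there is $c_0>0$ such that, for $(t,z)\neq0$ and $|N|\le c_0(|t|+|z|)$,
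\begin{equation}\label{sign}
tZ+Q(z)+N\ \text{ has at least four eigenvalues of each sign.}
\end{equation}
In particular $Q$ is injective: the Hessian of $P$ determines the position.

We shall use the following \emph{flattening} twice. Let $f$ be smooth with $f(x_0)=0$, and let $\chi$ be a cutoff equal to $1$ near $x_0$. For $s>0$ let $\zeta$ be the mollification of $t^+$ by an even kernel supported in $[-s/2,s/2]$, so that $\zeta(t)-\zeta(-t)=t$. Then
\[
f^\flat=\zeta(f-s\chi)-\zeta(-f-s\chi)
\]
vanishes near $x_0$ and equals $f$ off the support of $\chi$. At each point, on the subspace orthogonal to $Df$ and $D\chi$,
\begin{equation}\label{flat}
D^2f^\flat=t\,(D^2f+N)\qquad\text{with }t\ge0,\quad |N|\le s|D^2\chi| .
\end{equation}

\begin{lemma}\label{lem:profile}
There is $\Phi\in C_c^\infty(B_1)$, equal to $q+P$ near $0$, such that $[D^2\Phi(z)]-Z$ is indefinite for all $z\ne0$.
\end{lemma}
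\begin{proof}
Flatten $q$ at $0$, with $\chi\in C_c^\infty(B_1)$ and $s|D^2\chi|\le c_0$. Take $\chi_1\in C_c^\infty(B_1)$ equal to $1$ near the support of $\chi$, and let $\Phi_0=q-q^\flat+\kappa\chi_1P$.

On the support of $\chi$, the form $[D^2\Phi_0]-Z$ equals $-t(Z+N)+Q(\kappa z)$ on a subspace of $E_0$ of codimension at most two. By \eqref{sign} it is indefinite for $z\neq0$. Elsewhere it equals $-Z+O(\kappa)$. For small $\kappa>0$ take $\Phi(z)=\kappa^2\Phi_0(z/\kappa)$. \qed
\end{proof}

For a parameter $\delta>0$ define
\[
P_*=P+\delta^{-1}P\circ\pi,\qquad W_0=q+P_*,\qquad \cN=\{D^2P_*(z):z\in\R^d\}+\mathcal O .
\]
Here $\mathcal O$ is the space of traceless matrices supported on $O=E_{-1}\oplus E_{-2}$. Let $Y=(E_0\oplus O)^\perp$, which contains $E_1$. Matrices in $\cN$ are traceless, vanish on $Y$, and are determined by their restrictions to $Y^\perp$. Note also that $[D^2P_*(z)]=Q(z)$. A function is called \emph{neutral} if its Hessian takes values in $\cN$. Neutral functions are harmonic.

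\begin{lemma}\label{lem:neutral}
For all but finitely many $\delta$, every neutral function on a ball is the sum of an affine function and $tP_*+\xi\cdot DP_*+H$. Here $t\in\R$, $\xi\in\R^d$, and $H$ is a harmonic function of the $O$-variables.
\end{lemma}
\begin{proof}
If $\phi$ is neutral, then $D^2\phi(z)-D^2P_*(\Xi(z))\in\mathcal O$ for a smooth map $\Xi$. By the symmetry of $D^3\phi$, the matrix $A=D\Xi(z)$ satisfies
\begin{equation}\label{centroid}
D^3P_*(A\xi_1,\xi_2,\xi_3)=D^3P_*(\xi_1,A\xi_2,\xi_3)\qquad\text{whenever }\xi_3\perp O .
\end{equation}
If this forces $A$ to be scalar, then $\Xi(z)=tz+\xi$ and the lemma follows. The linear system \eqref{centroid} depends polynomially on $1/\delta$. It is therefore enough to show that its only solutions are scalar when $P_*$ is replaced by $P$.

Take $\xi_1\perp E_0$, $\xi_2\in E_0$ and $\xi_3\in E_1$. We find that the $E_0$-component of $A\xi_1$ lies in the kernel of every $Q(\xi_3)$. The pairs of $E_1$ cover all indices, so $A$ preserves $E_0^\perp$.

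Next let $\xi_1=e$ be a coordinate vector of $E_0^\perp$ and let $\xi_2,\xi_3\in E_0$. This gives $Q(Ae)=Q(e)A_0$, where $A_0$ is the $E_0\times E_0$ block of $A$. The left side is symmetric, with zero diagonal blocks and scalar off-diagonal blocks. The right side vanishes outside the block rows $\alpha_e,\beta_e$. Hence both sides equal $t_eQ(e)$, and these two block rows of $A_0$ are those of $t_eI$. By connectedness all $t_e$ coincide. After subtracting a scalar, $A$ vanishes on $E_0^\perp$ and maps $E_0$ into $E_0^\perp$.

Finally, $Q(A\xi_1)(\xi_2,\xi_3)$ is a symmetric trilinear form on $E_0=\R^m\otimes\R^4$. Evaluate it on coordinate vectors. It vanishes when $\xi_2,\xi_3$ have different $\R^4$-indices, and otherwise it does not depend on their common index. Choose that index different from the index of $\xi_1$. Symmetry then shows that the form vanishes, so $A=0$. \qed
\end{proof}

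We fix such a $\delta\in(0,1)$, so small that $\delta D^2\Phi$ is $c_0$-Lipschitz.

\subsection{A Linear Filter}

A matrix $a\ge0$ is \emph{admissible} if $\tr a=1$ and $a\perp\cN$. An \emph{admissible field} is a smooth field of positive definite admissible matrices, for example $I/d$. Neutral functions solve $a:D^2\phi=0$ for every such field. We now find a field that nearly removes all other solutions, starting with one solution.

\begin{lemma}\label{lem:onemode}
Let $\phi$ be harmonic in a ball $B$. There are $\vartheta\in C_c^\infty(B)$ and a ball $B'\Subset B$ such that $\phi+\vartheta$ is neutral in $B'$ and the following holds. For every $\varepsilon>0$ there is an admissible field $a$ with $|a:D^2(\phi+\vartheta)|\le\varepsilon$. It equals $I/d$ on $B'$ and outside a fixed compact subset of $B$.
\end{lemma}
\begin{proof}
It suffices to make $\phi+\vartheta$ neutral near $\overline{B'}$ in such a way that, for each $x$, the space $\R D^2(\phi+\vartheta)(x)+\cN$ contains no positive definite matrix. Indeed, separation then gives at each point an admissible matrix annihilating the Hessian. We join these by a partition of unity, using $I/d$ near $\overline{B'}$ and away from the support of $\vartheta$. A convex combination with $I/d$ of small weight makes the field positive definite.

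If $\phi$ is neutral, take $\vartheta=0$. Otherwise $M=D^2\phi(x_0)\notin\cN$ for some $x_0$. We can add at most two vectors of $Y$ to $Y^\perp$ and obtain a space $V$ on which every element of $M+\cN$ is indefinite:
\begin{itemize}
\item[$\bullet$] If $M|_Y$ is indefinite, add a vector of each sign.
\item[$\bullet$] If $M|_Y$ is semidefinite and nonzero, add a vector on which it is nonzero. The trace on $Y^\perp$ has the opposite sign.
\item[$\bullet$] If $M|_Y=0$, add a vector so that $M|_V\notin\cN|_V$. This is possible because at most one element of $\cN$ agrees with $M$ on $Y^\perp$. The restrictions in question are then nonzero and traceless.
\end{itemize}
Nonzero elements of $\cN$ are also indefinite on $V$. By compactness, the property persists under small changes of $M|_V$.

Take $\zeta_1\in C_c^\infty(V^\perp)$ such that $D^2\zeta_1(0)$ has three eigenvalues of each sign, and extend it to be constant along $V$. With a cutoff $\chi$ equal to $1$ near $x_0$ and of small support, set
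\[
\phi_1=\phi+\kappa\,\chi(x)\,\zeta_1\big((x-x_0)/\kappa\big).
\]
For small $\kappa$ the Hessian restricted to $V$ changes by $O(\kappa)$, so the required property holds for $\phi_1$. Moreover $D^2\phi_1(x_0)|_Y$ has at least three eigenvalues of each sign.

Now flatten $\phi_1-\phi_1(x_0)$ in a much smaller ball, with $s$ small, and add the constant back. The result is constant near $x_0$. By \eqref{flat}, its Hessian in that ball is never definite on $Y$. Since $\cN$ vanishes on $Y$, the required property still holds. \qed
\end{proof}

\begin{lemma}\label{lem:filter}
For every integer $\gamma\ge4$ there are $\rho\in(0,1/100)$, a constant $C$, and an admissible field $a$, equal to $I/d$ outside $\{3\rho<|z|<1/8\}$, with the following property. Every $f\in C^3(\partial B_{1/2})$ has an extension $\phi\in C^2(\overline B_{1/2})$ that is neutral in $B_{2\rho}$ and satisfies
\[
|a:D^2\phi|\le\rho^\gamma\|f\|_{L^\infty},\qquad \|\phi\|_{C^2}\le C\|f\|_{C^3}.
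\]
\end{lemma}
\begin{proof}
We first work with fields equal to $I/d$, and functions that are harmonic, outside a compact subset of $B_1$. For such a function let $H_\phi$ be its harmonic part, that is, $\phi$ minus the Newtonian potential of $\Delta\phi$. The supremum of $|\phi-H_\phi|$ on $\partial B_2$ is at most $2^{2-d}$ times its supremum on $\partial B_1$. Combining this with the maximum principle gives
\begin{equation}\label{harmpart}
\sup_{B_2}|\phi|\le C_d\Big(\sup_{B_2}|H_\phi|+\sup_{B_2}|a:D^2\phi|\Big),
\end{equation}
with $C_d$ independent of $a$. The same argument bounds the solutions in $B_R$ whose boundary values are a given harmonic polynomial $H$. Letting $R\to\infty$ yields an entire solution with $H_\phi=H$.

\emph{Claim.} Given harmonic polynomials $H_1,\dots,H_N$, there are a ball $B'\Subset B_1$, admissible fields $a_l$ equal to $I/d$ on $B'$, and smooth functions $\phi_{i,l}$ with harmonic parts $H_i$, such that each $\phi_{i,l}$ is neutral in $B'$ and $a_l:D^2\phi_{i,l}\to0$ uniformly as $l\to\infty$.

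The case $N=0$ is trivial. Assume the claim for $N-1$, and let $\phi_l$ be the entire solution for $a_l$ with harmonic part $H_N$. By \eqref{harmpart}, a subsequence converges locally smoothly in $B'$ to a harmonic function $\phi$. Apply Lemma~\ref{lem:onemode} to $\phi$ in $B'$, with $\varepsilon=1/l$, and use the resulting field inside $B'$. The first $N-1$ functions are neutral there, so their residuals do not change. Put
\[
\phi_{N,l}=\phi_l+\vartheta+\chi(\phi-\phi_l),
\]
where $\chi\in C_c^\infty(B')$ equals $1$ on a sufficiently large compact set. Compactly supported changes do not affect harmonic parts. This proves the claim for $N$, on the smaller ball from Lemma~\ref{lem:onemode}.

Apply the claim to a basis of the harmonic polynomials of degree at most $\gamma+2$. Let $x'$ be the center and $3s$ the radius of $B'$. Let $\phi$ solve $a_l:D^2\phi=0$ in $x'+B_{2R}$, with $|\phi|\le1$. Green's formula on $\partial B_R$ gives $|H_\phi|\le C_d$ in $B_{R/2}$. So on $B_2$, the function $H_\phi$ is within $CR^{-\gamma-3}$ of its Taylor polynomial of degree $\gamma+2$, whose coefficients are bounded.

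Let $\phi'$ be the corresponding combination of the $\phi_{i,l}$. If $l$ is large in terms of $R$, then \eqref{harmpart} gives $|\phi-\phi'|\le CR^{-\gamma-3}$ in $B_2$, with $C$ independent of $R$ and $l$. The difference is harmonic in $B'$. Using a cutoff we can thus replace $\phi$ by $\phi'$ on $x'+B_{2s}$, at the cost of a residual $CR^{-\gamma-3}$.

Rescale $x'+B_{2R}$ to $B_{1/2}$ and set $\rho=s/(4R)$. The residual becomes $CR^{-\gamma-1}$, which is at most $\rho^\gamma$ for large $R$. The $C^2$ bound is the Schauder estimate for the field so chosen. \qed
\end{proof}

\subsection{The Operator}

Fix $\rho$ and $a$ for $\gamma=n+4$. Keep $a$ on $\{\rho\le|z|\le1\}$ and redefine it elsewhere by $a(\rho z)=a(z)$. Then $a\ge cI$, $|Da(z)|\le C/|z|$, and $a=I/d$ for $1/8\le|z|\le3$.

Choose a linear map $X:S^d\to\R^d$, depending only on $[M]$, with $X(Z)=X(I)=0$ and $X(M)=z$ when $[M]=Q(z)$. For $X(M)\neq0$ put
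\[
\mathcal G(M)=a(X(M)):(M-Z).
\]
Let $\omega=((1-|z|^2)^+)^4$, and fix $r_1$ such that $\Phi=q+P$ and $D^2\omega\le-I$ in $B_{r_1}$.

We now choose small positive numbers in the order
\[
c_1,\quad r_0<r_1,\quad \eta,\quad \sigma,\quad \tau,
\]
each small in terms of the previous ones, and with $r_0$ and $16\sigma$ powers of $\rho$. Set
\[
k=\sigma^{-n},\qquad b=\sigma^{-6},\qquad \mu=\delta\sigma k^{1-2/G}.
\]
Until the end of Lemma~\ref{lem:step}, the constants $c,C$ and those in $O(\cdot)$ do not depend on $\sigma$ or $\tau$, and $o(1)$ refers to $\sigma\to0$.

Define a linear map $K$ by $Kz'=(y,w/k)$ when $\pi z'=(y,w)$, and let
\[
\cR M=\frac{k}{\delta\sigma}K^TMK,\qquad\text{so that}\quad \cR^GM=\mu^{-G}M .
\]
For $\bar w\in\frac2k\mathbb Z^d\cap E_0^\perp\cap B_1$ consider the change of variables
\begin{equation}\label{zoom}
z=\sigma(\bar w+Kz'),\qquad v'(z')=\frac{k}{\delta\sigma^3}\,v(z),\qquad D^2v'=\cR D^2v .
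\end{equation}
The ellipsoids $\{|z'|<1\}$ are disjoint and lie in $B_{2\sigma}$. Define $\psi$ and $\psi^\pm$ to vanish outside them, and on each of them by
\[
\psi'=\Phi,\qquad(\psi^\pm)'=\Phi\pm\eta\,\omega .
\]
By the choice of $\delta$, the map $[D^2\psi]$ is $c_0$-Lipschitz. Also $[D^2\psi^\pm]=O(\sigma/k)$.

\begin{definition}
A \emph{model} is a function $W=W_0+H_1+H_2+\text{affine}$. Here $H_1$ and $H_2$ are harmonic polynomials of degree at most three, in the variables of $E_{-1}$ and of $O$ respectively, with $|D^2H_1|\le k\sigma^{-2}$ and $|D^2H_2|\le\sigma^{-4}$ in $B_{r_0}$.

In a \emph{weak model on $B_r$} the bounds are required only in $B_r$, and $H_2$ may be any harmonic function of the $O$-variables with $|D^2H_2|\le2\sigma^{-4}$.
\end{definition}

\begin{lemma}\label{lem:renorm}
If $W$ is a weak model on $B_{2\sigma}$, then for every $\bar w$ the function $(W+\psi)'$ is within $o(1)$ of a model in $C^2(B_{r_1})$.
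\end{lemma}
\begin{proof}
Write $\pi z'=(y,w)$. The old groups $E_0,E_{-1}$ become the new groups $E_{-1},E_{-2}$. In $B_{r_1}$ we have $\psi'=q+P$, and
\[
(q+P)'=\frac1\delta P(\pi z')+\Big(\frac{k}{\delta\sigma}q(y)+\frac k\delta P(y,\bar w)-\frac1\delta P(y,0)\Big).
\]
The sum of these two is $W_0$ plus the bracket. The bracket has Hessian $O(k/\sigma)$ and is the new $H_1$.

Up to an affine function and an error $O(1/k)$, the function $(P\circ\pi)'$ is a bounded bilinear form in the new groups $E_{-1}$ and $E_{-2}$. The Hessians of $H_1$ and $H_2$ are multiplied by $(\delta\sigma k)^{-1}$, so they become $O(\sigma^{-3})$ and $o(1)$. Thus $H_1'$ and the bilinear term form the new $H_2$. \qed
\end{proof}

Let $\mathcal K$ consist of the sums $N_1+N_2$ with $N_1,N_2\in\mathcal O$, where $N_1$ is supported on $E_{-1}$, $|N_1|\le k\sigma^{-2}$ and $|N_2|\le2\sigma^{-4}$. The Hessians of our barriers will come from the sets
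\begin{align*}
\mathcal C&=\{M\in D^2W_0(z)+N+\mathcal K:\ 4\sigma\le|z|\le r_0,\ |N|\le c_1|z|,\ \mathcal G(M)=0\},\\
\mathcal A^\pm&=\{D^2(W_0+\psi^\pm)(z):|z|\le r_0\}+\mathcal K,\qquad \mathcal S^\pm=\mathcal C\cup\mathcal A^\pm .
\end{align*}
All these matrices satisfy $[M]=Z+O(r_0)$.

Further sets will provide stability in $L^p$. Let $D_0$ equal $kI$ on $E_{-1}$ and $I$ on the other groups, and put $D_j=\cR^{-j}D_0$. The quotient $D_{j+1}D_j^{-1}$ equals $\delta\sigma$ on $E_{j-1}\oplus E_j$ and $\delta\sigma k$ elsewhere. Hence
\begin{equation}\label{metrics}
D_{j+G}=\mu^GD_j,\qquad D_{j+1}\le kD_j,\qquad D_i\le\tfrac b2D_j\quad(i\le j).
\end{equation}
Put $L_jM=D_j^{-1}:M$, and define
\[
\mathcal T_j=\{M:\ M\ge-D_{j+1}/b,\ L_jM\ge b^3\},\qquad
\Sigma^\pm=\bigcup_{j\in\mathbb Z}\big(\cR^{-j}\mathcal S^\pm\cup(\mp\mathcal T_j)\big).
\]

\begin{lemma}\label{lem:compat}
If $M\in\Sigma^+$ and $\tilde M\in\Sigma^-$, then $M-\tilde M$ is not positive definite.
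\end{lemma}
\begin{proof}
The map $\cR$ preserves order, and the arguments below are symmetric in the two signs. So, apart from the sets $\mathcal T_j$, it suffices to consider $\cR^jM-\tilde M$ with $j\ge0$, $M\in\mathcal S^+$ and $\tilde M\in\mathcal S^-$. Let $z,\tilde z$ be the points in their definitions.

\emph{Case $j=0$.} Let $M,\tilde M\in\mathcal C$ and suppose that $M>\tilde M$. By \eqref{sign}, $c_0|z-\tilde z|\le c_1(|z|+|\tilde z|)$. So $X(M)$ and $X(\tilde M)$ lie within $|z|/2$ of $z$. Since $\tilde M-Z$ is within $c_1|\tilde z|$ of $\cN$,
\[
0=a(X(M)):(M-\tilde M)+\big(a(X(M))-a(X(\tilde M))\big):(\tilde M-Z)\ge(c-Cc_1)|M-\tilde M|,
\]
which is impossible for small $c_1$.

Let $M\in\mathcal C$ and $\tilde M\in\mathcal A^-$. If $|\tilde z|\ge2\sigma$, then $\tilde M\in Z+\cN$, so $a(X(M)):(M-\tilde M)=0$. Otherwise $|z-\tilde z|\ge|z|/2$, and $[M-\tilde M]=Q(z-\tilde z)+O(c_1|z|+\sigma/k)$ is indefinite.

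Let $M\in\mathcal A^+$ and $\tilde M\in\mathcal A^-$. By \eqref{sign}, the form $Q(z-\tilde z)+[D^2\psi(z)-D^2\psi(\tilde z)]$ is nonpositive on a four-dimensional space. The two remaining terms of $[M-\tilde M]$ come from $D^2\omega$, and each is nonpositive on a hyperplane. So $[M-\tilde M]$ is not positive definite.

\emph{Case $j=1$.} Suppose first that $M\in\mathcal A^+$ and that $|z'|<r_1$ in one of the ellipsoids. By Lemma~\ref{lem:renorm},
\[
\cR M\in Z+\cN+\eta D^2\omega(z')+o(1).
\]
There is an admissible $a_0$ with $a_0:(\tilde M-Z)=o(1)$. Take $a(X(\tilde M))$ if $\tilde M\in\mathcal C$, and the normalized projection onto $E_0$ otherwise. Then $a_0:(\cR M-\tilde M)\le-\eta+o(1)<0$.

For all other $M$ we use that $[\cR M]$ is $(\delta\sigma k)^{-1}$ times the $E_1$-block of $M$. Hence $[\cR M-\tilde M]$ is within $C(r_0+\eta)+o(1)$ of the set $\{[D^2\Phi(z')]-Z:r_1\le|z'|\le1\}$. This compact set consists of indefinite forms, by Lemma~\ref{lem:profile}.

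\emph{Case $j\ge2$.} We have $|M|\le Ck\sigma^{-2}$ and $j-2\lfloor j/G\rfloor\ge\max\{2,j/2\}$. Therefore
\[
|[\cR^jM]|\le(\delta\sigma k)^{-j}k^{2\lfloor j/G\rfloor}|M|\le C\sigma^{-2}(\delta\sigma k^{1/4})^{-j}=o(1),
\]
uniformly in $j$. So $[\cR^jM-\tilde M]$ is close to $-Z$, and is indefinite.

\emph{The sets $\mathcal T_j$.} Every $M\in\cR^{-l}\mathcal S^\pm$ has an index $i$ such that
\[
-bD_i\le M\le bD_i,\qquad M\not\ge-\tfrac12D_i,\qquad M\not\le\tfrac12D_i .
\]
Take $i=l$ for $\mathcal C$ and $i=l+1$ for $\mathcal A^\pm$; the last two properties hold because $Z$ has the eigenvalues $\pm1$. Suppose that $M\ge\tilde M\in\mathcal T_j$. If $i\le j$, then \eqref{metrics} gives $L_j\tilde M\le db^2<b^3$. If $i>j$, then $M\ge-D_{j+1}/b\ge-D_i/2$. Both are impossible.

Finally suppose that $M_1+M_2\le0$ with $M_1\in\mathcal T_i$, $M_2\in\mathcal T_j$ and $i\ge j$. For $i=j$ apply $L_j$ to get a contradiction. For $i>j$ we have $M_1\le D_{j+1}/b\le D_i$, so $L_iM_1\le d<b^3$. \qed
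\end{proof}

Define
\[
F_0(M)=\sup_{N\in\Sigma^-}\lambda_{\min}(M-N),\qquad F_1(M)=F_0(M)+\tau\tr M .
\]
By Lemma~\ref{lem:compat}, $F_0\le0$ on $\Sigma^+$, and clearly $F_0\ge0$ on $\Sigma^-$. Thus $F_0$ is finite, $1$-Lipschitz and nondecreasing, with $F_0(M+tI)=F_0(M)+t$. The operator $F_1$ is uniformly elliptic and satisfies $F_1(\mu^GM)=\mu^GF_1(M)$. In particular $F_1(0)=0$.

Put $A_j=D_j/(2b)$. There is $c_2=c_2(\sigma)>0$ such that, for small $\tau$ and all $j$,
\begin{equation}\label{trap}
M\ge-A_{j+1},\quad L_jM\ge2b^3\quad\Longrightarrow\quad \pm F_1(\pm M)\ge c_2\mu^j .
\end{equation}
Indeed, $D_j$ is comparable to $\mu^jI$ with constants depending on $\sigma$. So $M-2c_2\mu^jI\in\mathcal T_j$ for small $c_2$, and $\tau\tr M\ge-c_2\mu^j$ for small $\tau$.

\section{Divergence of PINN}

A \emph{cell of level $i$ and size $\varrho$} is an ellipsoid $V=x_0+\varrho K^iB_{r_0}$, together with this parametrization. For a function $v$ on $V$ put
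\[
\hat v(z)=\varrho^{-2}\Big(\frac k{\delta\sigma}\Big)^iv(x_0+\varrho K^iz),\qquad D^2\hat v=\cR^iD^2v .
\]
In these coordinates the operator becomes $\mu^{-i}F_1(\cR^{-i}\,\cdot\,)$, which depends only on $i$ modulo $G$.

A \emph{family of children} of $V$ is a finite family of disjoint cells of level $i+1$ that are compactly contained in $V$, have size at least $\sigma\varrho/2$, and have total volume at least $\theta|V|$. Here $\theta=c_d\sigma^d$ with a small dimensional constant $c_d$. By \eqref{exponents}, for any given $C_d$ and small $\sigma$,
\begin{equation}\label{gain}
\theta\mu^p>1,\qquad C_d\,k\,b^{4d}<\mu^p .
\end{equation}

We first show that exact solutions reproduce the profile, with a smaller error.

\begin{lemma}\label{lem:step}
Let $F_1(D^2u)=0$ in a cell, and let $|\hat u-W|\le8\eta$ in $B_{3r_0/4}$ for a model $W$. Then the cell has a family of children, on each of which $\hat u$ is within $2\eta$ of a model.
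\end{lemma}
\begin{proof}
Let $r=\rho^lr_0$ and $e=8\eta\rho^{\gamma l}$. The sum over $l\geq 0$ of the numbers $e/r^3$ is as small as we wish, by the choice of $\eta$. Suppose that $\rho r\ge16\sigma$ and that, for a weak model $W$ on $B_r$,
\begin{equation}\label{induct}
|\hat u-W|\le e\qquad\text{for }r/4\le|z|<3r/4 .
\end{equation}
This holds for $l=0$. We prove it for $l+1$ after a small translation and dilation.

\emph{Regularity on the annulus.} Let $i$ be the level and $J=\cR^iI$. For $z$ in the annulus and $|N|\le cr$, the matrix $D^2W(z)+N-(\tr N/\tr J)J$ lies in $\mathcal C$, because it is traceless and $a=I/d$ nearby. Hence
\[
F_0\big(\cR^{-i}(D^2W(z)+N)\big)=\tr N/\tr J .
\]
So for Hessians of norm at most $cr$, the equation for $\hat u-W$ is linear with constant coefficients. As $\tau\to0$ with $\sigma$ fixed, this equation tends to Laplace's equation, and its smooth right-hand side tends to zero. Subtract a particular solution whose $C^3$ norm tends to zero. Since $e/r^3$ is small, (A) applies. Interior estimates for the linear equation then show that $f(z)=(\hat u-W)(rz)$ satisfies $\|f\|_{C^3(\partial B_{1/2})}\le Ce$.

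\emph{Barriers.} Lemma~\ref{lem:filter}, rescaled, gives a function $\phi$ on $B_{r/2}$ that equals $\hat u-W$ on the boundary and is neutral in $B_{2\rho r}$. It satisfies $|D^2\phi|\le Ce/r^2$. For $2\rho r\le|z|\le r/2$ and $M=D^2(W+\phi)(z)$ we have $|X(M)-z|\le Ce/r^2$. Therefore
\[
|\mathcal G(M)|=|a(X(M)):D^2\phi|\le\rho^\gamma e/r^2+Ce^2/r^5\le2\rho^\gamma e/r^2,
\]
and $M-\mathcal G(M)I\in\mathcal C$.

In $B_{2\rho r}$ write $\phi$ as in Lemma~\ref{lem:neutral}. Since $[D^2\phi]=Q(tz+\xi)$, we have $|t|r+|\xi|+|D^2H|\le Ce/r^2$. Put $\lambda=1+t$ and $\tilde z=\lambda z+\xi$. Up to an affine function, $W_0+tP_*+\xi\cdot DP_*$ equals $\lambda^{-2}W_0(\tilde z)$. Thus
\[
W+\phi=\lambda^{-2}\tilde W(\tilde z)\qquad\text{in }B_{2\rho r},
\]
where $\tilde W$ has the form and the bounds of a weak model. Indeed, all the steps together increase the bound on $|D^2H_2|$ by less than $1$. Set
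\[
u^\pm=W+\phi+\lambda^{-2}\psi^\pm(\tilde z)\pm2\rho^\gamma e\Big(\frac14-\frac{|z|^2}{r^2}\Big).
\]
The third term is supported in $B_{\rho r}$. At every point we have $D^2u^+\le M^+-2\rho^\gamma er^{-2}I$ for some $M^+\in\mathcal S^+$, and symmetrically for $u^-$. For fixed $\sigma$ there are finitely many steps and these Hessians are bounded. So for small $\tau$, $u^+$ is a supersolution and $u^-$ is a subsolution.

Comparison gives $u^-\le\hat u\le u^+$. For $\tilde u(\tilde z)=\lambda^2\hat u(z)$ this implies
\begin{equation}\label{sandwich}
\tilde W+\psi^--\rho^\gamma e\le\tilde u\le\tilde W+\psi^++\rho^\gamma e\qquad\text{in }B_{\rho r}.
\end{equation}
The function $\tilde u$ solves the same equation as $\hat u$, and $\psi^\pm$ vanish outside $B_{\rho r/8}$. This proves \eqref{induct} for $l+1$.

\emph{The children.} At the last step $\rho r=16\sigma$, and the error in \eqref{sandwich} is $O(\sigma^\gamma)=o(\sigma^3/k)$. Apply \eqref{zoom} and Lemma~\ref{lem:renorm}. For every $\bar w$ we obtain a cell of level $i+1$ on which the rescaled solution is within $\eta+o(1)$ of a model. The product of the factors $\lambda$ lies in $[1/2,2]$, and the number of points $\bar w$ is comparable to $|\det K|^{-1}$. So these cells form a family of children. \qed
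\end{proof}

All parameters of $F_1$ are now fixed, and constants may depend on them. The next lemma takes the place of the Aleksandrov--Bakelman--Pucci estimate. Its proof trades a residual of size $\mu^{j}$ for one of size $\mu^{j-1}$, on a set that is larger by a factor less than $\mu^p$.

\begin{lemma}\label{lem:Lp}
Let $\tilde F$ be uniformly elliptic with $\tilde F(0)=0$, and suppose that $\tilde F(M)$ differs from $F_1(M)$, or from $-F_1(-M)$, by a bounded function. Let $\phi_l\le0$ be continuous on $\R^d$ and vanish outside a fixed ball. Suppose that $\tilde F(D^2\phi_l)\le f_l$ in the viscosity sense, where $0\le f_l\in C_c(\R^d)$ and $\|f_l\|_{L^p}\to0$. Then $\phi_l\to0$ in $L^1$.
\end{lemma}
\begin{proof}
Let $t_j=c_2\mu^j/2$. By \eqref{trap} there is $j_0$ such that, for $j\ge j_0$,
\begin{equation}\label{trap2}
M\ge-A_{j+1},\quad\tilde F(M)<t_j\quad\Longrightarrow\quad L_jM\le2b^3 .
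\end{equation}
We drop the index $l$. After a preliminary inf-convolution and a slight increase of $f$, we may assume that $\phi$ is semiconcave, vanishes outside a fixed ball $B$, and satisfies $\tilde F(D^2\phi)\le f$ almost everywhere.

Choose $J>j_0$ with $f<t_J$. Starting from $v_{J+1}=\phi$, define for $j=J,\dots,j_0$
\[
w_j(x)=\min_{x'}\Big\{v_{j+1}(x')+\tfrac12A_{j+1}(x-x')\cdot(x-x')\Big\},\qquad v_j=w_j+\beta_j .
\]
The compactly supported functions $0\le\beta_j\in C^{1,1}$ are chosen below. No constant will depend on $J$.

\emph{Chains.} Choosing minimizers successively gives a \emph{chain} $x=x_j,x_{j+1},\dots,x_{J+1}=y$. Call it \emph{clean} if $\beta_i(x_i)=0$ for all $j<i\le J$. The function $v_i$ is semiconcave, and at $x_i$ it is touched from below by a paraboloid with Hessian $-A_i$. Hence
\[
x_{i-1}=x_i+A_i^{-1}Dv_i(x_i),
\]
and this is a Lipschitz map on the set of such contact points. In particular, for almost every $x$ all chains avoid any prescribed null sets.

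Both $D\beta_i$ and $D^2\beta_i$ vanish almost everywhere on $\{\beta_i=0\}$. So for almost every $x$ and every clean chain from $x$, the matrix $M=D^2\phi(y)$ exists, $\tilde F(M)\le f(y)$, and
\begin{equation}\label{chain}
x=y+\bar A^{-1}D\phi(y),\quad M\ge-\bar A,\quad D^2w_j(x)\le M,\qquad \bar A^{-1}=\sum_{i=j+1}^{J+1}A_i^{-1}.
\end{equation}
The first two relations are the optimality conditions for the whole chain. The third follows by translating the chain. Note that $c\mu^jI\le\bar A\le A_{j+1}$.

\emph{Choice of $\beta_j$.} Let $\Omega_j$ be the set of points $x$ having a chain that is not clean or that ends in $\{f\ge t_j\}$. This set is bounded and $\sigma$-compact, and $\Omega_J=\emptyset$. By \eqref{trap2} and \eqref{chain}, $L_jD^2w_j\le2b^3$ almost everywhere off $\Omega_j$. In any case $L_jD^2w_j\le L_jA_{j+1}\le k$.

Choose $0\le\chi_j\le1$ in $C_c^\infty$ with $\int\chi_j\le2|\Omega_j|$, equal to $1$ on $\Omega_j$ except for a set of measure at most $k^{-d}|\Omega_j|$. Let $\beta_j$ be given by (B) for the matrix $D_j^{-1}$ and the density $k\chi_j$, and put $\Omega_j'=\{\beta_j>0\}$. Then $|\Omega_j'|\le2k|\Omega_j|$. Moreover $L_jD^2v_j\le2b^3+1$ off the exceptional set, and $L_jD^2v_j\le k+1$ on it.

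\emph{Size of $\Omega_j$.} A point of $\Omega_{j-1}$ has a chain with $x_j\in\Omega_j\cup\Omega_j'$, or else a clean chain ending in $\{t_{j-1}\le f<t_j\}$. In the first case the arithmetic-geometric mean inequality bounds the Jacobian of $x_j\mapsto x_{j-1}$ by $(1+2b\,L_jD^2v_j/d)^d$. In the second case uniform ellipticity gives $|M|\le C\mu^j$, so the map $y\mapsto x$ in \eqref{chain} has bounded Jacobian. The area formula and Chebyshev's inequality give
\[
|\Omega_{j-1}|\le C_d\,k\,b^{4d}\,|\Omega_j|+C\mu^{-pj}\|f\|_{L^p}^p .
\]
By \eqref{gain}, it follows that $|\Omega_j|+|\Omega_j'|\le C\mu^{-pj}\|f\|_{L^p}^p$.

Testing the equation for $\beta_j$ with $\beta_j$ and using the Faber--Krahn inequality, we get $\int\beta_j\le C\mu^j|\Omega_j'|^{1+2/d}$. Hence $\sum_j\int\beta_j\to0$ as $l\to\infty$.

\emph{Conclusion.} Since $v_{j_0}\le\phi+\sum_j\beta_j$, it remains to show that $s=-\min v_{j_0}$ tends to zero. Take one more inf-convolution, with the matrix $\varepsilon I$ for a small fixed $\varepsilon$. The result is negative on a ball of radius $\sqrt{2s/\varepsilon}$, so chains starting in that ball end in $B$.

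The starting points with $x_{j_0}\in\Omega_{j_0}\cup\Omega'_{j_0}$ have measure at most $C_\varepsilon\|f\|_{L^p}^p$. The remaining chains are clean and have $f(y)<t_{j_0}$. For them \eqref{chain} holds with $\varepsilon I/2\le\bar A\le\varepsilon I$, so $|M|\le C(\varepsilon+f(y))$. Thus
\[
(s/\varepsilon)^{d/2}\le C_\varepsilon\|f\|_{L^p}^p+C\int_{B\cap\{f<t_{j_0}\}}(1+f/\varepsilon)^d .
\]
The right side tends to $C|B|$. Hence $\limsup s\le C\varepsilon$, and $\varepsilon$ is arbitrary. \qed
\end{proof}

\begin{proposition}\label{prop:stab}
Let $F$ be uniformly elliptic with $F-F_1$ bounded. Let $B$ be a ball, and let $h_l\in C^2(\overline B)$ satisfy $\|F(D^2h_l)\|_{L^p(B)}\to0$.
\begin{itemize}
\item[(i)] If $h_l$ is bounded in $L^1$, a subsequence converges in $L^1_{\rm loc}$ to a continuous viscosity solution of $F(D^2u)=0$.
\item[(ii)] If $h_l\to g$ uniformly on $\partial B$, then $h_l$ converges in $L^1$ to the viscosity solution with boundary values $g$.
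\end{itemize}
\end{proposition}
\begin{proof}
Extend $|F(D^2h_l)|$ to functions $0\le f_l\in C_c(\R^d)$ that tend to zero in $L^p$. Fix $M\in S^d$ and solve
\[
F(M+D^2\phi_l)-F(M)=f_l\ \text{ in }B,\qquad\phi_l=0\ \text{ on }\partial B .
\]
Then $\phi_l\le0$, so its extension by zero is a supersolution in $\R^d$. By Lemma~\ref{lem:Lp}, $\phi_l\to0$ in $L^1$.

Put $h_l^+=h_l-\phi_l$. If $\varphi$ touches $h_l^+$ from below, then $h_l-\varphi$ touches $\phi_l$ from above. Hence $F(M+D^2h_l-D^2\varphi)\ge F(M)+F(D^2h_l)$ at that point. Together with the symmetric construction, this gives $h_l^-\le h_l\le h_l^+$ such that $h_l^+-h_l^-\to0$ in $L^1$ and, in the viscosity sense,
\begin{equation}\label{pucci}
\mathcal M^-(D^2h_l^+-M)\le-F(M)\le\mathcal M^+(D^2h_l^--M).
\end{equation}

(i) By the local maximum principle, $h_l^-$ is locally bounded above and $h_l^+$ is locally bounded below. Pass to a subsequence along which $\inf_Vh_l^+$ and $\sup_Vh_l^-$ converge for every rational ball $V\Subset B$. Let $u^+$ be the lower half-relaxed limit of $h_l^+$, and $u^-$ the upper half-relaxed limit of $h_l^-$. Both are finite, because $h_l^+-h_l^-\to0$ in $L^1$.

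Given $x$ and $\varepsilon$, choose a small rational ball $V\ni x$. For large $l$, the infima of $h_l^+$ over $V$ and over its double are within $\varepsilon$ of $u^+(x)$. By the weak Harnack inequality, $|h_l^+-u^+(x)|\le C\varepsilon$ on two thirds of $V$. The same holds for $h_l^-$ and $u^-(x)$. Hence $u^+=u^-=:u$. This function is continuous, and $h_l\to u$ in $L^1_{\rm loc}$.

For any other $M$, the same argument along a further subsequence has the same limit $u$. So $u$ satisfies both inequalities \eqref{pucci} for every $M$. Taking for $M$ the Hessian of a test function at a contact point shows that $F(D^2u)=0$.

(ii) Compare $h_l^\pm$ with the solutions of the two Pucci equations in \eqref{pucci} that have boundary values $g$. This gives $|h_l|\le C+h_l^+-h_l^-$, and it shows that every limit in (i) attains the values $g$. Uniqueness finishes the proof. \qed
\end{proof}

Call a cell \emph{good} for a function $h$ if, for some model $W$,
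\[
\int_{B_{r_0}}\big(|\hat h-W|-4\eta\big)^+\le\eta_1 .
\]
The models form a compact family modulo affine functions. By the local maximum principle and the H\"older estimate, we can fix $\eta_1>0$ so small that for solutions of $F_1=0$ this condition implies $|\hat h-W|\le8\eta$ in $B_{3r_0/4}$.

\begin{lemma}\label{lem:count}
There is $\varepsilon_1>0$ such that, if a cell $V$ of level $i$ is good for $h\in C^2(\overline V)$, then
\[
\int_V|F_1(D^2h)|^p\ge\varepsilon_1\mu^{pi}|V| .
\]
\end{lemma}
\begin{proof}
For small $\varepsilon_1$, every good cell that violates the inequality has a family of good children. Otherwise take counterexamples with $\varepsilon_1\to0$. After rescaling, subtracting affine functions and passing to a subsequence, they are defined on one cell and their models converge. By Proposition~\ref{prop:stab}, applied in interior balls, a subsequence converges in $L^1_{\rm loc}$ to a solution. The cell is good for this solution, so Lemma~\ref{lem:step} provides children. These are good for all late terms of the subsequence, which is a contradiction.

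Next, no cell is good for an affine function. Such a function is a solution, while a model restricted to $E_0$ equals $q+P$ plus an affine function, and $\eta\ll r_0^2$. For a given $h\in C^2(\overline V)$, the Hessians $\cR^jD^2h$ tend to zero uniformly as $j\to\infty$. By compactness, $V$ contains no good cells of high level.

The inequality now follows by downward induction on the level. If it failed for $V$, then summing it over a family of good children would give
\[
\int_V|F_1(D^2h)|^p\ge\varepsilon_1\mu^{p(i+1)}\theta|V|\ge\varepsilon_1\mu^{pi}|V|,
\]
by \eqref{gain}. \qed
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
For every $p>1$ there are a dimension $d$, a uniformly elliptic $F\in C^\infty(S^d)$, a cubic polynomial $g_0$, and constants $c,\nu>0$ with the following properties. Let $g\in C(\partial U)$ satisfy $|g-g_0|\le c$, and let $u$ be the viscosity solution of \eqref{PDE}.
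\begin{itemize}
\item[(a)] For every $h\in C^2(\overline U)$ with $\|h-u\|_{L^1(U)}\le c$,
\[
\|F(D^2h)\|_{L^p(U)}\ge c\,\|h-u\|_{L^1(U)}^{-\nu}.
\]
\item[(b)] The infimum of $\|F(D^2h)\|_{L^p(U)}+\|h-g\|_{L^\infty(\partial U)}$ over $C^2(\overline U)$ is positive.
\end{itemize}
For $p=2$ one can take $d=900$.
\end{theorem}
\begin{proof}
By scaling we may work in $B_{r_0}$, which is a cell of level $0$ and size $1$. Take $g_0=W_0$, and let $F$ be a mollification of $F_1$. It has the same ellipticity constants, and $\varepsilon_2=\sup|F-F_1|$ is as small as we wish.

On cells of level $i\ge0$ the two rescaled operators differ by at most $\varepsilon_2$. By Lemma~\ref{lem:step} and compactness of viscosity solutions, the following holds for small $\varepsilon_2$. If a solution of $F=0$ is within $3\eta$ of a model on such a cell, then the same is true on a family of children.

For small $\tau$ and $\varepsilon_2$, the functions $W_0+\psi^\pm\pm\eta(2-|z|^2)$ are a supersolution and a subsolution of $F=0$. So $|g-g_0|\le\eta$ implies $|u-W_0|\le3\eta$ in $B_{r_0}$. For each $i\ge0$ we therefore have disjoint cells of level $i$, of size at least $(\sigma/2)^i$ and total volume at least $\theta^i|B_{r_0}|$, on which $\hat u$ is within $3\eta$ of a model.

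On each of these cells $\|\hat h-\hat u\|_{L^1}\le C_*^i\|h-u\|_{L^1}$, for a constant $C_*>1$. If the right side is at most $\eta_1$, all the cells are good for $h$. Lemma~\ref{lem:count} then gives
\[
\int_{B_{r_0}}|F_1(D^2h)|^p\ge\varepsilon_1(\theta\mu^p)^i|B_{r_0}| .
\]
Since $\theta\mu^p>1$, there is a largest such $i$. Using it, and $|F-F_1|\le\varepsilon_2$, we obtain (a) with $\nu=\log(\theta\mu^p)/(p\log C_*)$.

If the infimum in (b) were zero, a minimizing sequence would converge to $u$ in $L^1$, by Proposition~\ref{prop:stab}(ii). This contradicts (a). \qed
\end{proof}

\begin{corollary}
Take $F$, $g$ and $u$ as in Theorem~\ref{thm:main}, with $p=2$.
\begin{itemize}
\item[(i)] Let $\mathcal H_l\subset C^2(\overline U)$ be any classes containing the zero function, and let $h_l$ minimize $\Loss_2$ over $\mathcal H_l$ up to a bounded error. Then $\inf_l\|h_l-u\|_{L^1}>0$.
\item[(ii)] If the samples become dense in $U$ and in $\partial U$, then no sequence of network classes in $C^2(\overline U)$ satisfies Assumption~3 of \cite{AB}.
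\end{itemize}
\end{corollary}
\begin{proof}
In (i) the losses are bounded, so (a) applies. In (ii), the assumption provides networks whose residuals and boundary errors vanish on the samples and have bounded H\"older seminorms. Both then tend to zero uniformly, which contradicts (b). \qed
\end{proof}

\begin{remark}
For a network trained on finitely many samples, (a) says that a small error forces a large expected loss, however small the training loss is. We have not optimized the dimension, and the ellipticity ratio of $F$ is very large.
\end{remark}

\section{Consistency of the $L^1$ Loss}

The restriction $p>1$ in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}\label{thm:L1}
Let $F$ be uniformly elliptic, in any dimension, and let $u\in C(\overline U)$ be a viscosity solution of \eqref{PDE}. Then there are $\tanh$ networks $h_l$ such that $h_l\to u$ uniformly on $\overline U$ and $\Loss_1(h_l)\to0$.
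\end{theorem}
\begin{proof}
It is enough to find smooth functions, and the case $d=1$ is trivial. After subtracting a quadratic we may assume that $F(0)=0$. After a slight dilation we may assume that $u$ is a solution near $\overline U$. Consider the relaxed integrand
\[
R(M)=\inf_{\varphi\in C_c^\infty((0,1)^d)}\int_{(0,1)^d}|F(M+D^2\varphi)| .
\]
It is Lipschitz, satisfies $0\le R\le|F|$, and is convex along rank-one lines by lamination \cite{FM}. Placing rescaled test functions on a fine grid shows that every smooth $v$ is a uniform limit of smooth $v_l$ with
\[
\limsup\int_U|F(D^2v_l)|\le\int_UR(D^2v).
\]
Put $R_\pm=R\,\mathbf 1_{\{\pm F>0\}}$.

\emph{Suppose that $R_+\equiv0$}, so that $R\le F^-$. A sup-convolution $v$ of $u$ is semiconvex, close to $u$, and satisfies $F(D^2v)\ge0$ almost everywhere. The Hessians of its mollifications $v_\varepsilon$ are bounded below and converge to $D^2v$ almost everywhere. By dominated convergence $\int_UR(D^2v_\varepsilon)\to0$, and the theorem follows. The case $R_-\equiv0$ is symmetric.

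\emph{Suppose that neither function vanishes identically.} Along a rank-one line, $F$ is strictly monotone and has one zero, at which $R$ vanishes. So $R_+$ and $R_-$ are also convex along rank-one lines. Choose a basis of $S^d$ consisting of rank-one matrices and declare it orthonormal. Then $R_\pm$ are Lipschitz subharmonic functions on the space of matrices, and (C) applies to them. The function $J$ is bounded and eventually positive, so it has a positive finite limit.

Let $F_t(M)=F(tM)/t$. Any sequence $t\to\infty$ has a subsequence along which $F_t\to F^\infty$ and $R_\pm(t\,\cdot)/t\to R^\infty_\pm$ locally uniformly. The gradients of the latter functions are bounded, and they converge in $L^2_{\rm loc}$ by subharmonicity. Hence $J$ is a positive constant for the pair $R_\pm^\infty$. Since $R_\pm^\infty\le(F^\infty)^\pm$, (C) shows that $F^\infty(M)$ has the sign of a linear function $a:M$. By ellipticity, $a$ is positive definite with controlled eigenvalue ratio. So solutions of every limit equation are smooth, with uniform interior estimates.

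We deduce that $u\in W^{2,2}_{\rm loc}$, following \cite[Ch.~7]{CC}. Let $\Theta(x)$ be the least opening of paraboloids that touch $u$ globally at $x$ from above and from below. Fix a small interior cube $Q_0$. We claim that there is $C_0>1$ such that, for every $\varepsilon>0$ and all large $t$,
\[
Q\subset Q_0\text{ a cube},\quad 3Q\cap\{\Theta\le t\}\ne\emptyset\quad\Longrightarrow\quad|Q\cap\{\Theta>C_0t\}|\le\varepsilon|Q| .
\]
To see this, subtract an affine function, rescale $Q$ to unit size, and divide by $t$. We obtain a solution $\tilde u$ of $F_t=0$ with $|\tilde u|\le C(1+|x|^2)$. By compactness, on a fixed large ball it is within $o(1)$ of a solution $w$ of a limit equation, as $t\to\infty$. Here $\|w\|_{C^2}\le C$ and $F_t(D^2w)=o(1)$. So $\tilde u-w$ is $o(1)$ and satisfies both Pucci inequalities with right-hand side $o(1)$. By the $W^{2,\varepsilon}$ estimate, it has tangent paraboloids of opening $1$ outside a set of measure $o(1)$. The bounds on $w$ and $\tilde u$ then give the claim.

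The Calder\'on--Zygmund lemma \cite[Lemma~4.2]{CC} now gives, for large $t$,
\[
|Q_0\cap\{\Theta>C_0t\}|\le\varepsilon\,|Q_0\cap\{\Theta>t\}| .
\]
With $\varepsilon=C_0^{-3}$ we get $\Theta\in L^2(Q_0)$. Thus $u\in W^{2,2}$ near $\overline U$, and its mollifications have the required properties. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:L1} does not say that a small $L^1$ loss forces a small error. When $R_+\equiv0$, its proof applies equally to every continuous subsolution.
\end{remark}

\end{document}
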